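# ON THE NUMBER OF SUBPROBLEMS NEEDED TO MINIMIZE A NORM OVER AN AFFINE MANIFOLD

Claude

*Autonomous unpublished manuscript*

**Abstract.** A known norm on $\mathbb R^n$, whose unit ball has a $\nu$-self-concordant barrier, is to be minimized over an unknown affine manifold. We consider randomized methods that work in rounds. In each round a method may solve $n^{1-\delta}$ smooth, strictly convex subproblems over the manifold exactly. The instructions for a round must come from a fixed library with at most $\exp(\exp(n^{1-\delta}))$ members. For every such library, and $n$ at least a suitable polynomial in $\nu$, we construct a norm for which approximation within a factor $\alpha\ge2$ takes $\Omega(\sqrt{\nu/\alpha})$ rounds. Path following attains this order with quadratic subproblems alone. For relative accuracy $e^{-\sqrt\nu}\le\varepsilon\le1/8$, and $n$ at least a suitable polynomial in $\nu/\varepsilon$, we prove that the interior-point bound $O(\sqrt\nu\log(1/\varepsilon))$ is optimal in this model up to a factor $O(\sqrt{\log\nu})$.

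*Key words and phrases.* Support function, quadratic programming, self-concordant barrier, oracle complexity, randomized method.

## 1 Introduction

Many algorithms for minimizing a norm over an affine manifold,

$$\operatorname{opt}(\mathcal M):=\min\{\|z\|\mid z\in\mathcal M\},\qquad \mathcal M=\{z\in\mathbb R^n\mid Az=b\},\tag{1}$$

use the constraint only by solving quadratic programs

$$\min_u\ \tfrac12u^TVu-x^Tu\quad\text{s.t.}\quad u\in\mathcal M,\qquad V\succ0.\tag{2}$$

Burke and Hoheisel [3] showed that the negative of the optimal value in (2) is a support functional $\sigma_{\mathcal D(A,b)}(x,V)$. Its derivative is $(u,-\frac12uu^T)$, where $u$ solves (2). They also represented the nuclear norm through such a functional, with the aim of smoothing general regularizers. This raises the question of what such a reduction must cost. How many evaluations of $\sigma'_{\mathcal D(A,b)}$ are needed to solve (1), and would richer subproblems help?

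The general upper bound comes from the theory of Nesterov and Nemirovskii [13]. If the unit ball has a $\nu$-self-concordant barrier, then $\sqrt\nu$ solves of (2) suffice, up to a logarithmic factor. Particular problems allow more. About $n^{1/3}$ solves suffice for the $\ell_1$ and $\ell_\infty$ norms at fixed accuracy [4, 7], and for the other $\ell_p$ norms at high accuracy [1]. Lee and Sidford [10] use randomization to reduce the number of solves for linear programs of small rank.

We show that there is no general improvement on $\sqrt\nu$, even with much stronger subproblems than (2). In our model (Section 2.3), a method knows the norm, may randomize, and has unlimited computing power. In each round it calls one subroutine. A subroutine may solve $n^{1-\delta}$ smooth, strictly convex problems over $\mathcal M$ exactly and ask $n^{2-\delta}$ arbitrary yes/no questions about $\mathcal M$. The subroutines come from a library with at most $\exp(\exp(n^{1-\delta}))$ members, fixed before the norm. Such a library can contain all subproblems described by $2^{n^{1-\delta}}$ bits in a given language.

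For every library, and $n$ at least a suitable polynomial in $\nu$, there is a norm for which approximating (1) within a factor $\alpha\ge2$ takes

$$\Omega\big(\sqrt{\nu/\alpha}\big)$$

rounds (Theorem 5.3). For $e^{-\sqrt\nu}\le\varepsilon\le1/8$, and $n$ at least a suitable polynomial in $\nu/\varepsilon$, there is a norm for which the factor $1+\varepsilon$ takes

$$\Omega\big(\sqrt{\nu/\log\nu}\ \log(1/\varepsilon)\big)$$

rounds (Theorem 5.4). Path following needs $O(1+\sqrt{\nu/\alpha})$ and $O(\sqrt\nu\log(1/\varepsilon))$ solves of (2), respectively (Proposition 5.5). The hard norms come from a random construction, and no lower bound is claimed for the nuclear norm or for linear programming.

The closest published lower bounds restrict the method or the oracle in other ways. Those in [2, 17] concern specified classes of interior-point methods. Those in [5, 6] count matrix-vector products, and those in [4, 11] hide the objective function. Here the objective is known, and a single exact answer is a nonlinear function of the entire constraint.

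Section 2 collects the tools and defines the model. In Section 3 we bound the information that exact convex minimization reveals about a random subspace. Section 4 uses this bound to construct two random manifolds that cannot be distinguished in few rounds. In Section 5 we build norms that separate these manifolds and have small barrier parameter. The chain structure goes back to Nemirovski and Yudin [11]. The induction over rounds is modeled on pointer chasing [15], and the replacement of a Gaussian vector by a random table on Wyner's soft covering argument [18].

*Notation:* We write $|\cdot|$ for the Euclidean or Frobenius norm, and $D^kF[h]$ for the $k$th derivative of $F$ in the direction $h$. The letters $c,C$ and the symbols $O,\Omega$ refer to positive absolute constants. A finite family $(v_i)$ is *$\beta$-orthonormal* if $|\langle v_i,v_j\rangle-\delta_{ij}|\le\beta$ for all $i,j$. The standard Gaussian measure is $\gamma$. On an affine subspace $\mathcal A$, the standard Gaussian measure centered at the point of least norm is $\gamma_{\mathcal A}$.

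## 2 Preliminaries

### 2.1 Tools from interior-point theory

The facts in this section can be found in [12, Ch. 5]. A *$\nu$-barrier* for a convex body $Q$ is a convex $C^3$ function $F$ on $\operatorname{int}Q$ that tends to $+\infty$ at the boundary and satisfies

$$|D^3F[h]|\le2\,D^2F[h]^{3/2},\qquad DF[h]^2\le\nu\,D^2F[h].\tag{3}$$

The first inequality is called *self-concordance*. It is preserved by sums and affine substitutions, and the parameters $\nu$ add under sums. If (3) holds with $22$ in place of $2$, then $121F$ satisfies (3) with parameter $121\nu$. The functions $-\log(1-|w|^2)$ and $-\log(\varrho^2-|w|^2)$, on $|w|<1$ and $|w|<\varrho$, satisfy (3) with $\nu=1$ and $\nu=2$.

*Partial minimization.* Let $H(z,w)$ be self-concordant on a bounded open convex set and tend to $+\infty$ at its boundary. Then $\bar H(z):=\min_wH(z,w)$ has the same properties on the projection of this set. If $w(z)$ is the minimizer and $\tilde h:=(h,Dw[h])$, then

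$$D\bar H[h]=DH[\tilde h],\qquad D^2\bar H[h]=D^2H[\tilde h]\quad\text{at }(z,w(z)).\tag{4}$$

*Newton's method.* For a self-concordant barrier plus a linear function, let $\|\cdot\|_z$ be the Hessian norm and $\|\cdot\|_z^*$ its dual. Let $\lambda$ be the dual norm of the gradient, called the *decrement*. If $\lambda<1$, the minimizer is within $\|\cdot\|_z$-distance $\lambda/(1-\lambda)$ of $z$, and a Newton step yields decrement at most $(\lambda/(1-\lambda))^2$. If $\|z'-z\|_z=r<1$, the norms at $z$ and $z'$ agree within factors $(1-r)^{\pm1}$.

### 2.2 Tools from probability

We write $\mathrm{KL}$ for relative entropy and $I$ for mutual information, and we use the chain rule and the data processing inequality [16]. For independent $X_1,\dots,X_M$, the chain rule gives

$$\sum_iI(X_i;Y)\le I(X_1,\dots,X_M;Y),\qquad I(X_1;Y)\le I(X_1;Y\mid X_2).\tag{5}$$

If $\mu$ and $\mu'$ are probability measures and $\lambda=d\mu/d\mu'$, then $\int(\log\lambda)^-d\mu\le1$. Hence

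$$\mu(\lambda>B)\le\frac{\mathrm{KL}(\mu\,\|\,\mu')+1}{\log B}\qquad(B>1).\tag{6}$$

**Lemma 2.1** (Polynomial densities). *If $q$ is a polynomial of degree at most $k$ on $\mathbb R^p$ with $\int|q|\,d\gamma=1$, then*
$$|q(y)|\le e\,3^k(2+p+|y|^2)^{k/2}\qquad\forall y\in\mathbb R^p.$$

*Proof.* We use two results from [9]. Hypercontractivity gives $\|q\|_4\le3^{k/2}\|q\|_2$, so Hölder's inequality gives $\|q\|_2\le3^k$. Mehler's formula for the orthonormal Hermite polynomials reads
$$\sum_\iota t^{|\iota|}H_\iota(y)^2=(1-t^2)^{-p/2}\exp\Big(\frac{t|y|^2}{1+t}\Big).$$
For $t=(2+p+|y|^2)^{-1}$ the right-hand side is at most $e^2$. Expanding $q$ and applying the Cauchy–Schwarz inequality yields $|q(y)|\le e\,t^{-k/2}\|q\|_2$. □

### 2.3 Methods and rounds

Call $\phi:\mathbb R^n\to\mathbb R$ *admissible* if it is coercive and $C^2$ with positive definite Hessian. An *exact solve* returns the minimizer of an admissible function on $\mathcal M$. A *question* returns one bit, which may be any function of $\mathcal M$. All rules and functions in this section are assumed to be Borel measurable.

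**Definition 2.2.** Let $\delta\in(0,1)$.

a) A *subroutine* is a deterministic procedure that reads the previous calls and answers, and then adaptively performs at most $n^{1-\delta}$ exact solves and asks at most $n^{2-\delta}$ questions.

b) A *$\delta$-library* is a nonempty set $\mathcal F$ of at most $\exp(\exp(n^{1-\delta}))$ subroutines.

c) A *method* calls one member of $\mathcal F$ in each round and receives all its answers. Its choices and its output may depend arbitrarily on the norm, on its own random coins, and on the *transcript*, which is the list of calls and answers so far.

d) A method has *ratio* $\alpha$ if, for every affine manifold $\mathcal M$, it outputs a number in $[\operatorname{opt}(\mathcal M),\alpha\operatorname{opt}(\mathcal M)]$ with probability at least $2/3$.

Rounds are counted in the worst case. A method that finds a feasible point of norm at most $\alpha\operatorname{opt}(\mathcal M)$ has ratio $\alpha$, since it can output the norm of that point.

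## 3 Optimization over a random subspace

An exact answer consists of real numbers, so its information content cannot be bounded by counting bits. We use instead that the optimality conditions are affine in a matrix whose columns span the constraint. The resulting polynomial densities resemble those in needle decompositions [8].

For an injective $G_0\in\mathbb R^{N\times M}$ and subspaces $\mathcal C\subset\mathbb R^M$ and $\mathcal R\subset(\operatorname{rge}G_0)^\perp$, put
$$\mathcal A(G_0,\mathcal C,\mathcal R):=\{G\mid G=G_0\text{ on }\mathcal C,\ \operatorname{rge}G\perp\mathcal R\}.$$
Given an admissible $\phi$ on $\mathbb R^N$ and an injective $G$, let $w$ minimize $\phi(Gw)$, and put $u:=Gw$ and $r:=\nabla\phi(u)$. These vectors are characterized by $G^Tr=0$. They are $C^1$ functions of $G$ by the implicit function theorem.

**Lemma 3.1** (One exact solve). *Let $\mathcal A=\mathcal A(G_0,\mathcal C,\mathcal R)$ with $\dim\mathcal R<N-M$, and let $G\sim\gamma_{\mathcal A}$. Almost surely, the conditional law of $G$ given $(w,u)$ is $|q|\gamma_{\mathcal A'}$, where*
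$$\mathcal A'=\mathcal A(G,\mathcal C+\mathbb Rw,\mathcal R+\mathbb Rr)$$
*and $q$ is a polynomial on $\mathcal A'$ of degree at most $2N$.*

*Proof.* An affine space of matrices that contains an injective one consists almost entirely of injective ones. By the optimality condition, the injective members of $\mathcal A$ with answer $(w,u)$ are exactly the injective members of $\mathcal A'$. We call $\mathcal A'$ the *leaf* through $G$.

We first treat degenerate answers. Put $U:=G_0\mathcal C$. If $w\in\mathcal C$, then $u$ minimizes $\phi$ on $U$. If $r\in\mathcal R$, then $u$ minimizes $\phi$ on $\mathcal R^\perp$. In either case, $u$ is one of two fixed vectors. Let $\bar u$ be one of them.

If $\bar u\notin U$, then $\bar u\in\operatorname{rge}G$ has probability zero, because $(\operatorname{rge}G)/U$ is a uniformly distributed proper subspace of $\mathcal R^\perp/U$. If $\bar u\in U$, then $u=\bar u$ is equivalent to the affine condition $G^T\nabla\phi(\bar u)=0$. This condition has probability zero or holds throughout $\mathcal A$. In the latter case $\mathcal A'=\mathcal A$, and $q=1$ works.

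We may therefore assume that the open set $\mathcal O$ of injective $G\in\mathcal A$ with $w\notin\mathcal C$ and $r\notin\mathcal R$ has full measure. On $\mathcal O$, the leaves have a constant codimension $k\le M+N\le2N$ in $\mathcal A$, and their direction spaces are $C^1$ functions of $G$.

Fix $G_1\in\mathcal O$. Let $Y$ be the direction space of its leaf, and let $Y^\perp$ be the orthogonal complement of $Y$ in $\mathcal A-G_1$. For small $s\in Y^\perp$, the leaf through $G_1+s$ is a graph
$$\{G_1+s+y+T(s)y\mid y\in Y\},$$
where the linear map $T(s):Y\to Y^\perp$ is $C^1$ in $s$. Different $s$ give different leaves, and different leaves do not meet in $\mathcal O$. Thus $(s,y)\mapsto G_1+s+y+T(s)y$ is injective on the preimage of $\mathcal O$. Its Jacobian determinant is
$$\det\big(I+\partial_s(T(s)y)\big),$$
a nonzero polynomial in $y$ of degree at most $k$. The change of variables formula gives the assertion on the union of these leaves. Countably many such unions cover $\mathcal O$. □

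**Theorem 3.2.** *Let $\Xi,Z\in\mathbb R^{N\times M}$ be independent standard Gaussian matrices. Put $G:=\rho\,\Xi+\eta Z$, where $\rho^2+\eta^2=1$ and $\eta>0$. Suppose that a deterministic adaptive procedure performs at most $m<N-M$ exact solves on $\operatorname{rge}G$ and asks at most $\ell$ questions about it. If $\tau$ is the list of answers and $\xi$ is the first column of $\Xi$, then*
$$I(\xi;\tau)\le\frac CM\big(mN\log(N/\eta)+\ell\big).$$

*Proof.* The answers depend only on $\operatorname{rge}G$, so all columns of $\Xi$ have the same mutual information with $\tau$. Let $\hat\tau$ consist of $\tau$ and the coefficient vectors $w$ of the solves. By (5),
$$I(\xi;\tau)\le I(\Xi;\hat\tau)/M.$$

At any stage, let $\mathcal C$ and $\mathcal R$ be the spans of the vectors $w$ and $r$ obtained so far, and put $\mathcal A:=\mathcal A(G,\mathcal C,\mathcal R)$. Let $\pi$ be the conditional law of $G$ given the current part of $\hat\tau$. We follow the quantity $\Delta:=\mathrm{KL}(\pi\,\|\,\gamma_{\mathcal A})$, which is initially zero.

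A question increases $\Delta$ in expectation by the entropy of its answer, which is at most $\log2$. For an exact solve, let $\pi'$ be the new conditional law. Lemma 3.1 and the chain rule give
$$\mathbb E\,\mathrm{KL}\big(\pi'\,\big\|\,|q|\gamma_{\mathcal A'}\big)\le\Delta.$$
Thus the expected increase of $\Delta$ is at most $\mathbb E\log|q(G)|$. By Lemma 2.1,
$$\log|q(G)|\le1+2N\log3+N\log(2+NM+|G|^2).$$
Since $\mathbb E|G|^2=NM$, at the end of the procedure we have

$$\mathbb E\Delta\le CmN\log N+\ell.\tag{7}$$

Now write $\Xi=\rho G+\eta Z'$, where $Z'$ is standard Gaussian and independent of $G$. Given $\hat\tau$, split each matrix into its components parallel and normal to the final space $\mathcal A$. The normal space has dimension $k\le2mN$. The normal component of $G$ is determined by $\hat\tau$ and equals
$$G_\perp=\Pi_{\mathcal R}G+(I-\Pi_{\mathcal R})G\Pi_{\mathcal C},$$
where $\Pi$ denotes orthogonal projection. Hence $|G_\perp|^2\le2m\|G\|_{\rm op}^2$, and the two components of $\Xi$ are conditionally independent.

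By data processing, the parallel component of $\Xi$ has relative entropy at most $\Delta$ with respect to the standard Gaussian. The normal component has law $\mathcal N(\rho G_\perp,\eta^2I_k)$, whose relative entropy is at most $\frac12|G_\perp|^2+k\log(1/\eta)$. Therefore
$$I(\Xi;\hat\tau)\le\mathbb E\Delta+m\,\mathbb E\|G\|_{\rm op}^2+2mN\log(1/\eta).$$
The result follows from (7) and the standard bound $\mathbb E\|G\|_{\rm op}^2\le CN$. □

## 4 A class of indistinguishable manifolds

Fix $\delta\in(0,1)$, put $\omega:=\delta/20$, and let $K$ be an integer with $3\le K\le n^\omega$. Set

$$\beta:=n^{-\omega},\quad d:=\Big\lfloor\frac n{2K}\Big\rfloor,\quad M:=\lceil n^{1-5\omega}\rceil,\quad J:=\lceil e^M\rceil,\quad\eta:=\frac1n,\quad\rho:=\sqrt{1-\eta^2}.\tag{8}$$

Write $z\in\mathbb R^n$ as $(z_0,z_1,\dots,z_K)$, where $z_k=(y_k,y_k')\in\mathbb R^d\times\mathbb R^d$ for $k\ge1$ and $z_0$ holds the remaining coordinates.

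Suppose that pairs $x_k=(h_k,f_k)\in\mathbb R^d\times\mathbb R^d$, $k=1,\dots,K$, are given. For $k<K$, let $G_k:=\rho\,\Xi_k+\eta Z_k\in\mathbb R^{2d\times M}$. The first column of $\Xi_k$ is
$$\xi_k:=(f_k,h_{k+1}),$$
and all other entries of the matrices $\Xi_k$ and $Z_k$ are independent standard Gaussians. Define the random manifold

$$\mathcal M:=\Big\{z\ \Big|\ z_0=0,\ \ y_1=\frac{h_1}{\sqrt{2d}},\ \ (y_k',y_{k+1})\in\operatorname{rge}G_k\ \ (k<K)\Big\}.\tag{9}$$

The pairs will be drawn from *tables*, which are lists of $J$ pairs known to the method. Knowing $f_k$, one can find $h_{k+1}$ by a projection onto $\mathcal M$. Passing from $h_{k+1}$ to $f_{k+1}$ requires the table, which is too large to be built into a subroutine. This is why each step along the chain will cost a round.

Given tables $\mathcal T_1,\dots,\mathcal T_{K-1},\mathcal T_K^+,\mathcal T_K^-$, let $\mathbb P^\pm$ be the law under which the $x_k$ are independent and uniform in their tables, with $x_K\in\mathcal T_K^\pm$. Put $\mathcal T_K:=\mathcal T_K^+\cup\mathcal T_K^-$. For $x=(h,f)$, let
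$$a(x):=\frac{(h,f)}{\sqrt{2d}},\qquad b(x):=\frac{(h,-f)}{\sqrt{2d}}.$$
Finally, write $a_k:=a(x_k)$, $b_k:=b(x_k)$, and
$$z^*:=(0,a_1,\dots,a_K),\qquad \operatorname{in}_k(z):=\langle a_k+b_k,z_k\rangle,\qquad\operatorname{out}_k(z):=\langle a_k-b_k,z_k\rangle.$$

**Theorem 4.1.** *For $n\ge n_0(\delta)$ and every $\delta$-library $\mathcal F$, there are tables with the following properties.*

*a) For each $k$, the vectors $a(x),b(x)$ with $x\in\mathcal T_k$ form a $\beta$-orthonormal family.*

*b) Under each of $\mathbb P^\pm$, with probability at least $0.95$, we have $\operatorname{dist}(z^*,\mathcal M)\le\beta$ and*

$$\operatorname{in}_1(z)=1+O(\beta),\qquad\operatorname{out}_k(z)=\operatorname{in}_{k+1}(z)+O(\beta|z|)\qquad(z\in\mathcal M,\ k<K).\tag{10}$$

*c) For every method with at most $K-2$ rounds, the laws of its output under $\mathbb P^+$ and $\mathbb P^-$ have total variation distance at most $0.1$.*

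*Proof.* Draw all table entries independently from $\gamma$.

a) By Bernstein's inequality, each inner product deviates from its mean by more than $\beta$ with probability at most $2\exp(-cd\beta^2)$. There are $O(KJ^2)$ inner products, and $d\beta^2\ge n^{1-3\omega}/4$. Hence a) holds with probability tending to one.

b) Fix tables satisfying a). Then $|h_k|^2/(2d)$ and $|f_k|^2/(2d)$ equal $\frac12+O(\beta)$, which gives the first relation in (10). Let $p_k$ be the first column of $G_k$ divided by $\sqrt{2d}$. With probability tending to one, $p_k=\xi_k/\sqrt{2d}+O(\eta)$ for all $k$. Thus $\operatorname{dist}(z^*,\mathcal M)=O(\eta\sqrt K)\le\beta$.

Put $v_k:=2(f_k,-h_{k+1})/\sqrt{2d}$. Then
$$\operatorname{out}_k(z)-\operatorname{in}_{k+1}(z)=\langle v_k,(y_k',y_{k+1})\rangle,\qquad\langle v_k,p_k\rangle=O(\beta).$$
The other columns of $G_k$ span a uniformly distributed subspace $W_k$ that is independent of $v_k$ and $p_k$. By Markov's inequality, all projections $\Pi_{W_k}v_k$ and $\Pi_{W_k}p_k$ have length at most $\beta$, except with probability $O(KM/(d\beta^2))=O(n^{-\omega})$. The projection of $v_k$ onto $W_k+\mathbb Rp_k$ then has length $O(\beta)$, which proves (10).

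c) We proceed in four steps.

*Step 1: Quantities that do not depend on the tables.* Let $\mathbf s$ be a fixed sequence of subroutines. Let $P^{\mathbf s}(\cdot\mid x_{\le j})$ be the law of its transcript when $x_1,\dots,x_j$ are given and the later pairs are independent standard Gaussians.

Let $j\ge2$. Whether we condition on $x_{\le j}$ or on $x_{<j}$, the matrices $G_k$ have a positive joint Lebesgue density, and $h_1$ is the same. Hence there is a jointly measurable density
$$\lambda_j(x_{\le j},\tau):=\frac{dP^{\mathbf s}(\cdot\mid x_{\le j})}{dP^{\mathbf s}(\cdot\mid x_{<j})}(\tau),\qquad\text{with}\quad\int\lambda_j\,d\gamma(x_j)=1\ \text{ a.s.}$$
We omit $\mathbf s$ from the notation because $\tau$ records it.

Let $\tau_t$ denote the transcript of the first $t$ rounds. Put $B:=\exp(n^{1-10\omega})$ and
$$E_j:=\{\lambda_j(x_{\le j},\tau_{j-2})\le B\}\qquad(2\le j\le K).$$
For $j<K$ and $s'\in\mathcal F$, let $e_j$ be the conditional probability of $E_{j+1}$ given $(x_{\le j},\tau_{j-2})$, when $s'$ is called in round $j-1$ and the pairs after $x_j$ are Gaussian. Put $e_K:=1$. For fixed $(x_{<j},\tau_{j-2},s')$, define
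$$Y_j(x_j):=\lambda_j\,1_{E_j}\,e_j\in[0,B].$$
None of these functions depends on the tables or on a method.

*Step 2: Choice of the tables.* Let $\bar Y_j:=\int Y_j\,d\gamma$, and let $\hat Y_j$ be the average of $Y_j$ over $\mathcal T_j$. For $j=K$, we treat $\mathcal T_K^+$ and $\mathcal T_K^-$ separately. For fixed $(x_{<j},\tau_{j-2},s')$, Hoeffding's inequality bounds the probability of $|\hat Y_j-\bar Y_j|>1/n$ by $2\exp(-2J/(nB)^2)$.

Consider the quantity

$$\sum_{\mathbf s\in\mathcal F^{j-2}}\ \sum_{s'\in\mathcal F}\ \mathbb E_{x_{<j}}\,P^{\mathbf s}\big(|\hat Y_j-\bar Y_j|>1/n\ \big|\ x_{<j}\big),\tag{11}$$

where $x_{<j}$ is uniform in the earlier tables. Those tables are independent of the $j$th one. By Fubini's theorem, the expectation of (11) over the tables is at most
$$2|\mathcal F|^K\exp\big(-2J/(nB)^2\big).$$
Here $\log|\mathcal F|\le\exp(n^{1-20\omega})$, whereas $J/(nB)^2\ge\exp(\frac12n^{1-5\omega})$ for large $n$. Hence, with probability tending to one, all the quantities (11) are at most $1/(nB)$. Fix tables for which this and a) hold.

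*Step 3: Comparison of consecutive laws.* By conditioning on its coins, we may assume that the method is deterministic. We may also assume that it uses exactly $K-2$ rounds. The law of its transcript is the sum over $\mathbf s$ of the laws $P^{\mathbf s}$, each restricted to the transcripts on which the method would call $\mathbf s$. These restrictions do not depend on the pairs. Thus $\lambda_j$ is also the corresponding density for the method.

For $j<K$, let $\mathbb P_j$ be the law under which the first $j$ pairs are uniform in their tables and the others are Gaussian. Write $\mathbb E_j$ for its expectation, and let $s'$ be the next call of the method. The bound on (11) gives

$$\mathbb E_{j-1}|\hat Y_j-\bar Y_j|\le2/n.\tag{12}$$

By the definition of $Y_j$, for $2\le j<K$,

$$\mathbb P_{j-1}(E_j\cap E_{j+1})=\mathbb E_{j-1}\bar Y_j,\qquad\mathbb P_j(E_j\cap E_{j+1})=\mathbb E_{j-1}\hat Y_j.\tag{13}$$

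We next show that $E_{j+1}$ is likely under $\mathbb P_{j-1}$. Under this law, each $\Xi_k$ with $j\le k<K$ is standard Gaussian and independent of the other matrices and of $X:=(x_{<j},h_j)$. Condition on $X$ and on all $\Xi_i,Z_i$ with $i\ne k$. Then $\mathcal M$ is the product of a fixed manifold and $\operatorname{rge}G_k$. Partial minimization over the fixed factor preserves admissibility. The method therefore becomes a procedure on $\operatorname{rge}G_k$ with at most $n^{1-19\omega}$ solves and $n^{2-19\omega}$ questions.

Theorem 3.2 bounds its conditional information about $\xi_k$ by $Cn^{1-14\omega}\log n\le n^{1-13\omega}$. The chain rule and (5) now give
$$I(x_{j+1};\tau_{j-1}\mid x_{\le j})\le I(\xi_j;\tau_{j-1}\mid X)+I(\xi_{j+1};\tau_{j-1}\mid X,\xi_j)\le2n^{1-13\omega}.$$
The second term is absent if $j+1=K$, because $f_K$ does not enter (9). The left-hand side equals $\mathbb E_{j-1}\log\lambda_{j+1}$. By (6),

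$$\mathbb P_{j-1}(E_{j+1})\ge1-3n^{-3\omega}.\tag{14}$$

*Step 4: Induction.* Relations (12)–(14) imply
$$\mathbb P_j(E_{j+1})\ge\mathbb P_{j-1}(E_j)-3n^{-3\omega}-2/n.$$
Since $\tau_0$ is empty, $\mathbb P_1(E_2)=1$. As $K\le n^\omega$, we obtain $\mathbb P_{K-1}(E_K)\ge1-5n^{-2\omega}$.

The law of $(x_{<K},\tau_{K-2})$ under $\mathbb P^\pm$ has density at least $\hat Y_K$ with respect to its law under $\mathbb P_{K-1}$. Moreover, $\bar Y_K\le1$ and $\mathbb E_{K-1}\bar Y_K=\mathbb P_{K-1}(E_K)$. By (12), the total variation distance between these two laws is at most
$$\mathbb E_{K-1}(1-\hat Y_K)^+\le5n^{-2\omega}+2/n.$$
The triangle inequality proves c) for large $n$. □

## 5 Applications

### 5.1 Norms with prescribed soft and stiff directions

To separate $\mathbb P^+$ from $\mathbb P^-$, we need convex bodies that are long in some table directions and short in others. The tables are exponentially large, so the barrier parameter must not depend on their size. We achieve this by modifying a quadratic function only where an inner product with a table vector is large.

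**Lemma 5.1.** *Let $\kappa\ge100$ and $\beta\le\kappa^{-5}$. Let a $\beta$-orthonormal family be divided into "soft" and "stiff" vectors. There is an even $C^3$ function $\Phi$ with $\Phi(0)=0$ such that*
$$Q:=\{y\mid |y|\le7\kappa,\ \Phi(y)\le10\kappa\}$$
*is a convex body containing the Euclidean unit ball, $\Phi=10\kappa$ on its boundary, and the following hold.*

*a) For $|y|\le7\kappa$, we have $|h|^2/(2\kappa)\le D^2\Phi[h]\le2\kappa|h|^2$ and $|D^3\Phi[h]|\le6D^2\Phi[h]^{3/2}$.*

*b) If $b$ is stiff, then $|\langle b,y\rangle|\le8$ for all $y\in Q$.*

*c) If $a$ is soft and $b$ is stiff, then $\Phi(\kappa a)\le5\kappa$, $\kappa a+4b\in Q$, and*
$$\Phi(\kappa a+4b)=\Phi_0+O(\kappa^2\beta),\qquad\nabla\Phi(\kappa a+4b)=\pi_1a+\pi_2b+O(\kappa^2\beta).$$
*Here $\Phi_0\in[1,9\kappa]$, $\pi_1\in[0,4]$ and $\pi_2\in[\kappa,4\kappa]$ depend only on $\kappa$.*

*Proof.* Let $w_1(t)$ and $w_2(t)$ be the averages over $s\in[t-\frac12,t+\frac12]$ of
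$$\min\{\sqrt\kappa,\max\{1,|s|-\tfrac12\}\}\quad\text{and}\quad\max\{\kappa^{-1/2},\min\{1,\tfrac52-|s|\}\},$$
respectively. Both are even and $C^1$, equal $1$ on $[-1,1]$, and satisfy $|w_i'|\le1$. Define $\phi_i$ by $\phi_i(0)=\phi_i'(0)=0$ and $\phi_i''=w_i^{-2}$. Then
$$\kappa^{-1}\le\phi_i''\le\kappa,\qquad|\phi_i'''|\le2(\phi_i'')^{3/2},\qquad\phi_i(t)=t^2/2\quad(|t|\le1).$$
Since $\phi_1''(t)\le\kappa^{-1}+\max\{1,|t|-1\}^{-2}$, we have $\phi_1'\le4$ on $[0,\kappa]$. Also, $\phi_2''(t)=\kappa$ for $|t|\ge3$.

Write $\phi_v:=\phi_1$ for soft $v$ and $\phi_v:=\phi_2$ for stiff $v$, and set
$$\Phi(y):=\tfrac12|y|^2+\sum_v\Big(\phi_v(\langle v,y\rangle)-\tfrac12\langle v,y\rangle^2\Big).$$

a) Let $|y|\le7\kappa$. Only the vectors in $\mathcal V:=\{v\mid|\langle v,y\rangle|\ge1\}$ contribute to the sum and its derivatives. There are at most $98\kappa^2$ of them. Indeed, any $s=\lfloor98\kappa^2\rfloor+1$ of them would have a Gram matrix of norm at most $1+s\beta\le2$, giving $s\le2|y|^2\le98\kappa^2$. Consequently,

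$$\Sigma:=\sum_{v\in\mathcal V}\langle v,h\rangle^2\le(1+\kappa^{-2})|h|^2.\tag{15}$$

Put $\Sigma':=\sum_{v\in\mathcal V}\phi_v''(\langle v,y\rangle)\langle v,h\rangle^2$. Then $\Sigma/\kappa\le\Sigma'\le\kappa\Sigma$ and
$$D^2\Phi[h]=|h|^2-\Sigma+\Sigma'.$$
With (15), this gives both bounds on the Hessian. It also gives $D^2\Phi[h]\ge\Sigma'-\kappa^{-2}\Sigma\ge\Sigma'/2$. Hence $|D^3\Phi[h]|\le2(\Sigma')^{3/2}\le6D^2\Phi[h]^{3/2}$.

In particular, $|y|^2/(4\kappa)\le\Phi(y)\le\kappa|y|^2$ on the ball of radius $7\kappa$. This proves the assertions about $Q$ preceding a).

b) If $y\in Q$ and $t:=|\langle b,y\rangle|\ge3$, then (15) with $h=y$ gives
$$10\kappa\ge\Phi(y)\ge-25+\phi_2(t)\ge-25+\tfrac\kappa2(t-3)^2.$$
Thus $t\le8$.

c) At $y=\kappa a+tb$ with $0\le t\le4$, only $a$ and $b$ contribute to the sum. Their inner products with $y$ are $\kappa+O(\kappa\beta)$ and $t+O(\kappa\beta)$. Up to errors $O(\kappa^2\beta)$, the value is therefore $\phi_1(\kappa)+\phi_2(t)$ and the gradient is $\phi_1'(\kappa)a+\phi_2'(t)b$. It remains to note that $\phi_1(\kappa)\le4\kappa$, $\phi_2(4)\le5\kappa$, and $\kappa\le\phi_2'(4)\le4\kappa$. □

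**Lemma 5.2.** *In the setting of Lemma 5.1, define, for $y\in\operatorname{int}Q$ and $\sigma>\Phi(y)$,*
$$\Psi(\sigma,y):=-\log(\sigma-\Phi(y)),\qquad F(y):=\Psi(10\kappa,y)+\kappa\Psi(11\kappa,y).$$
*Then $(D\Psi)^2\le D^2\Psi$, the function $121(F+\Psi)$ is self-concordant, and $121F$ is a $121(\kappa+1)$-barrier for $Q$.*

*Proof.* Fix a direction and put $p:=D\Psi$ and $s:=D^2\Phi/(\sigma-\Phi)$. Then
$$D^2\Psi=p^2+s,\qquad D^3\Psi=2p^3+3ps+\frac{D^3\Phi}{\sigma-\Phi}.$$
This proves the first assertion. Together with Lemma 5.1 a), it also gives
$$|D^3\Psi|\le2(D^2\Psi)^{3/2}+6\,D^2\Psi\,(D^2\Phi)^{1/2}.$$
The same inequality holds for $F$ and for $F+\Psi$ in place of $\Psi$. The term $\kappa\Psi(11\kappa,\cdot)$ ensures that $D^2\Phi\le11D^2F$. Since $2+6\sqrt{11}<22$, the remaining assertions follow from Section 2.1. □

We apply these lemmas to each table $\mathcal T_k$ of Theorem 4.1. All vectors $b(x)$ are stiff. The vectors $a(x)$ are soft, except that they are stiff for $x\in\mathcal T_K^-$. Denote the resulting objects by $\Phi_k$, $Q_k$, $\Psi_k$ and $F_k$.

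### 5.2 Approximation within a factor $\alpha$

**Theorem 5.3.** *Let $\delta\in(0,1)$, $\nu\ge1$, $\alpha\ge2$, and $n\ge\max\{n_0(\delta),\nu^{200/\delta}\}$. For every $\delta$-library there is a norm on $\mathbb R^n$, whose unit ball has a $\nu$-barrier, such that every method with ratio $\alpha$ needs at least $c\sqrt{\nu/\alpha}$ rounds.*

*Proof.* Put
$$K:=\big\lfloor\sqrt{\nu/(25000\alpha)}\big\rfloor,\qquad\kappa:=100\alpha K.$$
If $K<3$, the Euclidean norm will do, since at least one round is needed. Otherwise Theorem 4.1 and Lemma 5.1 apply, because $K,\kappa\le\nu$ and $\beta\le\nu^{-10}$. Take the norm with unit ball
$$\{z_0\mid|z_0|\le1\}\times Q_1\times\dots\times Q_K.$$
By Lemma 5.2, this ball has a barrier with parameter $1+121K(\kappa+1)\le\nu$.

Assume that the event in Theorem 4.1 b) occurs. Under $\mathbb P^+$, all $a_k$ are soft, so $\|z^*\|\le1/\kappa$. Since $\|\cdot\|\le|\cdot|$,
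$$\operatorname{opt}(\mathcal M)\le1/\kappa+\beta\le2/\kappa.$$

Under $\mathbb P^-$, all $b_k$ and also $a_K$ are stiff. For $z\in\mathcal M$, summing the relations (10) gives
$$1+O(\beta)=\sum_{k<K}2\langle b_k,z_k\rangle+\operatorname{in}_K(z)+O(K\beta|z|).$$
By Lemma 5.1 b), the first two terms on the right total at most $16K\|z\|$. Also $|z|\le7\kappa\sqrt K\,\|z\|$. For large $n$, it follows that
$$\operatorname{opt}(\mathcal M)\ge\frac1{20K}>\frac{2\alpha}\kappa.$$

A method with ratio $\alpha$ therefore outputs a number at most $2\alpha/\kappa$ with probability at least $0.95\cdot\frac23>0.63$ under $\mathbb P^+$. It does so with probability less than $0.37$ under $\mathbb P^-$. By Theorem 4.1 c), it needs at least $K-1$ rounds. □

### 5.3 High relative accuracy

For high accuracy we use a longer chain and give its blocks geometrically decreasing weights. At any one point, only blocks in a limited range of weights then contribute much to the barrier parameter.

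**Theorem 5.4.** *Let $\delta\in(0,1)$, $e^{-\sqrt\nu}\le\varepsilon\le1/8$, and $n\ge\max\{n_0(\delta),(\nu/\varepsilon)^{200/\delta}\}$. For every $\delta$-library there is a norm on $\mathbb R^n$, whose unit ball has a $\nu$-barrier, such that every method with ratio $1+\varepsilon$ needs at least*
$$c\sqrt{\nu/\log\nu}\ \log(1/\varepsilon)$$
*rounds.*

*Proof.* For bounded $\nu$ the asserted number is at most one if $c$ is small, so we may assume that $\nu$ is large. With a small absolute constant $c_1$, put
$$\kappa:=c_1\sqrt{\nu/\log\nu}\ge100,\qquad K:=1+\Big\lfloor\frac\kappa{20}\log\frac1{4\varepsilon}\Big\rfloor.$$
Then $3\le K\le c_1\nu$ and $\beta\le(\varepsilon/\nu)^{10}$, so Theorem 4.1 and Lemma 5.1 apply.

*Step 1: The norm.* Let $S$ multiply the two halves of a vector in $\mathbb R^{2d}$ by $\kappa+4$ and $\kappa-4$, respectively. Then $Sa_k=\kappa a_k+4b_k$. Put $\Lambda:=14\kappa^2$, which bounds $|\nabla\Phi_k|$ on $Q_k$, and
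$$P:=\frac{(\kappa+4)(\pi_2+\pi_1)}2,\qquad\theta:=\frac{(\kappa-4)(\pi_2-\pi_1)}{(\kappa+4)(\pi_2+\pi_1)},\qquad\zeta:=\theta^{K-1}.$$
We have $\kappa^2/2\le P\le3\kappa^2$ and $e^{-20/\kappa}\le1-16/\kappa\le\theta\le1-4/\kappa$. In particular, $\zeta\ge4\varepsilon$.

Define the even convex functions
$$q_k(w):=\min_{y\in Q_k}\{\Phi_k(y)+\Lambda|Sw-y|\},\qquad\Gamma(z):=\sum_{k<K}\theta^{k-1}q_k(z_k).$$
Put $\Gamma_0:=\Phi_0\sum_{k<K}\theta^{k-1}$ and $\bar\sigma:=\Gamma_0+P\zeta/4=O(\kappa^2)$. The unit ball is

$$\mathcal B:=\{z\mid\ |z_0|\le1,\ \ \Gamma(z)\le\bar\sigma,\ \ \kappa z_K\in Q_K\}.\tag{16}$$

Since $q_k(w)\ge\Lambda(|Sw|-7\kappa)$, every $z\in\mathcal B$ satisfies $|z|=O(K/\zeta)$.

*Step 2: The barrier.* The first and last constraints in (16) have barriers of total parameter $O(\kappa)$. For the middle constraint, introduce auxiliary variables $u_k\in\operatorname{int}Q_k$, $\sigma_k>\Phi_k(u_k)$ and $\varrho_k>|Sz_k-u_k|$, subject to
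$$\sum_{k<K}\theta^{k-1}(\sigma_k+\Lambda\varrho_k)=\bar\sigma.$$
This domain is bounded, and its projection onto $(z_1,\dots,z_{K-1})$ is $\{\Gamma<\bar\sigma\}$. On it, let $H:=\sum_{k<K}H_k$, where
$$H_k:=F_k(u_k)+\Psi_k(\sigma_k,u_k)-\log\big(\varrho_k^2-|Sz_k-u_k|^2\big).$$
By Lemma 5.2, $121H$ is self-concordant. We minimize it over the auxiliary variables. By (4), it suffices to bound $(DH)^2/D^2H$ at such a minimizer.

Let $\mu$ be the multiplier of the linear constraint and put $\mu_k:=\mu\theta^{k-1}$. Stationarity in $\sigma_k$ and $\varrho_k$ gives
$$\frac1{\sigma_k-\Phi_k(u_k)}=\mu_k,\qquad\frac{2\varrho_k}{\varrho_k^2-|Sz_k-u_k|^2}=\Lambda\mu_k.$$
The gradient of $F_k$ is a multiple of $\nabla\Phi_k$ with coefficient at least $1/11$. Stationarity in $u_k$ therefore gives
$$(\mu_k+\tfrac1{11})\,|\nabla\Phi_k(u_k)|\le\Lambda\mu_k.$$
For a direction with $u_k$-component $h$, we also have
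$$D^2H_k\ge(\mu_k+\tfrac1{11})\,D^2\Phi_k[h]\ge(\mu_k+\tfrac1{11})\frac{|h|^2}{2\kappa}.$$

Every summand of $H_k$ other than $R_k:=\kappa\Psi_k(11\kappa,\cdot)$ satisfies the second inequality in (3) with parameter at most $2$. For $R_k$ we have $(DR_k)^2\le\kappa D^2H_k$. We also have $|DR_k|\le|\nabla\Phi_k(u_k)|\,|h|$, so the last two displays yield
$$(DR_k)^2\le\frac{2\kappa\Lambda^2\mu_k^2}{(\mu_k+1/11)^3}\,D^2H_k\le C\kappa^5\min\{\mu_k,\mu_k^{-1}\}\,D^2H_k.$$
Thus $(DH_k)^2\le\nu_kD^2H_k$, where $\nu_k=O(\kappa)$ always, and $\nu_k=O(1)$ unless $\kappa^{-5}\le\mu_k\le\kappa^5$. As $\theta\le1-4/\kappa$, there are $O(\kappa\log\kappa)$ exceptional indices. By the Cauchy–Schwarz inequality,
$$(DH)^2\le\Big(\sum_k\nu_k\Big)D^2H\le C(K+\kappa^2\log\kappa)\,D^2H.$$
For small $c_1$, the body $\mathcal B$ therefore has a $\nu$-barrier.

*Step 3: The gap.* Assume that the event in Theorem 4.1 b) occurs. Below, $\mathrm{err}$ denotes any term of size $O(\kappa^3K^2\beta/\zeta)$. For large $n$, we have $|\mathrm{err}|<P\zeta/10$.

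Since $|\nabla\Phi_k|\le\Lambda$ on $Q_k$, we have $q_k(a_k)=\Phi_k(Sa_k)$, and $g_k:=S\nabla\Phi_k(Sa_k)$ is a subgradient of $q_k$ at $a_k$. Lemma 5.1 c) gives

$$\Gamma(z^*)=\Gamma_0+\mathrm{err},\qquad g_k=P\big((a_k+b_k)-\theta(a_k-b_k)\big)+O(\kappa^3\beta).\tag{17}$$

Under $\mathbb P^+$, take $z\in\mathcal M$ with $|z-z^*|\le\beta$. The function $\Gamma$ is $O(K\kappa^3)$-Lipschitz, so $\Gamma(z)\le\bar\sigma$. Since $\Phi_K(\kappa a_K)\le5\kappa$, we also have $\kappa z_K\in Q_K$. Hence $\operatorname{opt}(\mathcal M)\le1$.

Under $\mathbb P^-$, put $t:=1-\zeta/4$, and suppose that $tz\in\mathcal B$ for some $z\in\mathcal M$. Both $a_K$ and $b_K$ are stiff, so $\operatorname{in}_K(tz)\le16/\kappa\le0.16$. By (10) and (17), the following sums telescope:
$$\sum_{k<K}\theta^{k-1}\langle g_k,tz_k\rangle=P\big(t-\zeta\operatorname{in}_K(tz)\big)+\mathrm{err},$$
$$\sum_{k<K}\theta^{k-1}\langle g_k,a_k\rangle=P(1-\zeta)+\mathrm{err}.$$
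The subgradient inequality now gives
$$\Gamma(tz)\ge\Gamma_0+P\zeta(1-0.25-0.16)+\mathrm{err}>\bar\sigma,$$
a contradiction. Hence $\operatorname{opt}(\mathcal M)>1/t>1+\varepsilon$.

As in Theorem 5.3, a method with ratio $1+\varepsilon$ needs at least $K-1$ rounds. Since $\log\frac1{4\varepsilon}\ge\frac13\log\frac1\varepsilon$, this is the asserted bound. □

### 5.4 The upper bounds

The following is the path-following method of [13], started at the center of the ball. A Cauchy–Schwarz estimate, of the kind used for the length of the central path in [14], gives the dependence on $\alpha$.

**Proposition 5.5.** *Suppose that the unit ball has a $\nu$-barrier. For $\alpha\ge2$, a feasible point of norm at most $\alpha\operatorname{opt}(\mathcal M)$ can be found with $O(1+\sqrt{\nu/\alpha})$ solves of (2). For $0<\varepsilon\le1/2$, the factor $1+\varepsilon$ is reached with $O(\sqrt\nu\log(1/\varepsilon))$ solves.*

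*Proof.* Adding its reflection to the barrier, we obtain an even $2\nu$-barrier $F$. One solve gives the point $u_0\in\mathcal M$ of least Euclidean norm, and we may assume that $u_0\ne0$. Put $g:=u_0/|u_0|^2$ and $L:=\operatorname{span}\mathcal M$. Then
$$\varphi^*:=\max\{\langle g,z\rangle\mid z\in L,\ \|z\|\le1\}=1/\operatorname{opt}(\mathcal M).$$
A quadratic can be minimized on $L$ with two solves. Indeed, if $u$ and $u'$ solve (2) for $(0,V)$ and $(x,V)$, the minimizer on $L$ is $u'-u+(x^Tu/u^TVu)\,u$.

We now work in $L$. Let $z(t)$ minimize $F-t\langle g,\cdot\rangle$, and put $\varphi(t):=\langle g,z(t)\rangle$. Then $\varphi'(t)=(\|g\|^*_{z(t)})^2$, and the standard gap bound [12, Ch. 5] reads $\varphi^*\le\varphi(t)+2\nu/t$.

Start from $(t,z)=(0,0)$. In each step, increase $t$ by $\Delta t:=1/(8\|g\|_z^*)$ and take one Newton step. If the decrement is at most $1/9$ before the increase, it is at most $17/72$ during the increase and less than $1/10$ after the Newton step. During the increase, the central points stay within local distance $1/3$ of $z$. Therefore
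$$\Delta\varphi\ge\|g\|_z^*/18,\qquad\Delta t\,\Delta\varphi\ge1/144.$$
By the Cauchy–Schwarz inequality, $t\varphi(t)\ge T^2/144$ after $T$ steps. Hence
$$\varphi^*\le(1+288\nu/T^2)\,\varphi(t).$$

Moreover, $t\|g\|_z^*\le\sqrt{2\nu}+1/9\le2\sqrt\nu$, so each step multiplies $t$ by at least $1+1/(16\sqrt\nu)$. The stated numbers of steps thus give $\varphi^*\le\frac34\alpha\,\varphi(t)$ and $\varphi^*\le(1+\varepsilon/3)\varphi(t)$, respectively.

The bound on $\Delta\varphi$ also shows that $\|g\|_z^*=O(\varphi(t))$. Consequently, $O(1)$ further Newton steps give $\langle g,z\rangle\ge\frac34\varphi(t)$, and $O(\log(1/\varepsilon))$ further steps give $\langle g,z\rangle\ge(1-\varepsilon/3)\varphi(t)$. The point $z/\langle g,z\rangle$ is feasible and has the required norm. □

**Remark 5.6.** For the norms of Theorems 5.3 and 5.4, this method fits Definition 2.2 with a library of rational quadratic programs. Their unit balls lie between Euclidean balls of radii $n^{-C}$ and $n^C$, so the Hessian of $F$ at the origin and its inverse are polynomially bounded. Each step changes the Hessian by a bounded factor, and the decrement estimates have slack. It therefore suffices to round the data in (2) to $O(T+\log(n/\varepsilon))$ bits per entry, where $T$ is the number of steps.

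## 6 Final Remarks

In terms of the barrier parameter, evaluations of $\sigma'_{\mathcal D(A,b)}$ are an optimal way to minimize a general norm within a factor $\alpha\ge2$ in high dimension. Within Definition 2.2, randomization, many solves per round, and nonquadratic subproblems together improve the worst-case number of rounds by at most a constant factor.

Some limits of the kind imposed in Definition 2.2 are necessary. The projections of $n+1$ affinely independent points determine $\mathcal M$. A library containing a smooth approximation of the given norm also solves the problem in one round.

Three questions are left open here. The first is whether the factor $\sqrt{\log\nu}$ in Theorem 5.4 can be removed. The second is whether the bounds persist when the real data in (2) may depend on the norm to unlimited precision, which no finite library covers. The third concerns specific norms. Ours depend on the library and have exponentially long descriptions, so the theorems do not determine the complexity of the nuclear norm or the $\ell_1$ norm.
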